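# Rewriting fault trees to control when an event is an actual cause

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fault trees with the same minimal cut sets can disagree about the actual causes of an incident. The causes are known to be the members of the failed minimal cut sets for tree-shaped fault trees and for disjunctive normal forms. However, the first need not exist and the second can be exponentially large. We consider static coherent fault trees under the updated Halpern–Pearl definition. We show that, for any one basic event, every fault tree can be rewritten in polynomial time so that this event is a cause exactly when it lies in a failed minimal cut set. This yields a classification of all the ways in which equivalent fault trees can blame one event, with the required size determined up to a polynomial. For all events at once, we obtain agreement at polynomial size on incidents with boundedly many failed minimal cut sets or logarithmically many failed components. We obtain it on all incidents when the system has a polynomial-size ordered binary decision diagram. The unrestricted case of all events in all incidents remains open.

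## 1 Introduction

A polder is kept dry by an electric pump and a diesel pump, which discharge through an electrically operated sluice. The polder floods if the sluice stays shut or if both pumps are idle. As a fault tree (FT), this reads

$$\begin{aligned}
\mathsf{flood}&=\mathrm{OR}(\mathsf{shut},\mathsf{idle}), & \mathsf{shut}&=\mathrm{OR}(\mathsf{power},\mathsf{jam}),\\
\mathsf{idle}&=\mathrm{AND}(\mathsf{diesel},\mathsf{off}), & \mathsf{off}&=\mathrm{OR}(\mathsf{power},\mathsf{motor}).
\end{aligned}$$

The basic events (BEs) are a power cut, a jammed sluice, a broken diesel pump and a broken electric motor. The minimal cut sets (MCSs) are $\{\mathsf{power}\}$, $\{\mathsf{jam}\}$ and $\{\mathsf{diesel},\mathsf{motor}\}$.

One night the power fails, the diesel pump does not start, and the polder floods. Cut set analysis clears the diesel pump, because the only failed MCS is $\{\mathsf{power}\}$. The definition of Halpern and Pearl [2] blames it: had the sluice been held open, the diesel pump would have made the difference. Now draw one more edge, from $\mathsf{power}$ to $\mathsf{flood}$. The MCSs stay the same, but the diesel pump is no longer a cause.

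**Causes and cut sets.** Caltais, Lopuhaä-Zwakenberg and Stoelinga [1] classified the actual causes in an FT and exhibited this dependence on the graph. They proved that every member of a failed MCS is a cause. They also proved the converse for tree-shaped FTs and for FTs in disjunctive normal form [1, Thm. 9]. We call an FT *exact* where the two notions agree.

For a general system, the route to exactness offered by these results is to list all MCSs, of which there may be exponentially many. This raises two questions. *Is disagreement between causes and cut sets the price of a compact model? And how much of a causal verdict is decided by whoever draws the FT?*

**Contributions.** We work with static coherent FTs and the updated definition of causality, **AC-u**. The results also describe the parts of causes under the modified definition, **AC-m**, provided that such causes may include intermediate events. They do not concern the original definition.

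First, we answer both questions for a single event. Any FT can be made exact for a given BE, in every context, in polynomial time. This holds although membership of a failed MCS is NP-hard to decide. Starting from there, the modeller can make the event a cause under any monotone NP condition that respects two evident bounds. Nothing else is possible at polynomial size.

Second, we make an FT exact for all BEs at once, under a restriction on the incident or on the system. For instance, an FT of size $s$ with $n$ BEs has an equivalent of size $O(n^2s)$ that is exact whenever a single MCS has failed, however many other components are down.

> Our results, all for **AC-u**, are:
> 1. Exactness for any $d$ chosen BEs, in all contexts, at size $O(2^ds^5)$ (Thm. 1).
> 2. A classification of the causal behaviour of one BE across equivalent FTs, with size determined up to a polynomial (Thm. 3).
> 3. Exactness for all BEs in contexts with few failed MCSs or few failed BEs, and in all contexts given a small ordered binary decision diagram (Thm. 5).

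All proofs are in the appendix.

## 2 Fault trees

**Definition 1.** An *FT* $T=(V,E,\gamma)$ is a directed acyclic graph with a unique sink $r$, the *top event*. The map $\gamma$ labels the sources as BEs and all other nodes as AND- or OR-gates. The *size* of $T$ is $|T|=|V|+|E|$.

The predecessors of a gate are its *inputs*. A gate may have a single input, and nodes may be shared. We write $\mathrm{BE}$ for the set of BEs and $n=|\mathrm{BE}|$.

**Structure function.** A *context* is a set $U\subseteq\mathrm{BE}$ of failed BEs. It gives every node a Boolean value, and the value of $r$ is the *structure function* $f(U)$. Two FTs are *equivalent* if they have the same BEs and the same $f$.

**Cut sets.** A context $U$ is a *cut set* if $f(U)=1$, and an *MCS* if it is minimal with this property. Let $\mathrm{mcs}(U)$ be the union of the MCSs contained in $U$. Since $f$ is monotone,

$$v\in\mathrm{mcs}(U)\iff f(L)=1\text{ and }f(L\setminus\{v\})=0\text{ for some }L\subseteq U. \tag{1}$$

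Exchanging AND and OR gives an FT for the *dual* function $f^*(P)=1-f(\mathrm{BE}\setminus P)$. Thus $f^*(P)=1$ iff $P$ meets every MCS.

## 3 Actual causality in fault trees

We use the causal model of [1]. Each node is an endogenous variable. A BE takes its value from the context, and a gate computes its value from its inputs. An *intervention* overrides the values of some nodes, which may be gates.

**Definition 2 (AC-u [2]).** A BE $v$ is a *cause* of the top event in context $U$ if $v\in U$, $f(U)=1$, and there are a set $W\subseteq V\setminus\{v\}$ and a setting $\vec w$ of $W$ such that:

- (a) the top event is $0$ under $[v\leftarrow0,\ W\leftarrow\vec w]$;
- (b) the top event is $1$ under $[v\leftarrow1,\ W'\leftarrow\vec w,\ Z'\leftarrow\vec z]$ for all $W'\subseteq W$ and $Z'\subseteq V\setminus(W\cup\{v\})$, where $\vec z$ denotes the actual values in $U$.

We write $\mathrm{Cause}_T(U)$ for the set of these BEs. The minimality clause of the general definition is automatic for a single event.

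Under **AC-m** [3], a cause in a context with $f(U)=1$ is a minimal set $K$ of nodes such that some setting of $K$ makes the top event $0$. Some of the other nodes may be held at their actual values. We allow $K$ to contain gates, whereas [1, Thm. 7] treats sets of BEs.

Both definitions can be expressed without interventions.

**Definition 3.** A set $S\subseteq V$ is *closed* if it contains all inputs of each of its AND-gates and some input of each of its OR-gates. A *support* is a closed set containing $r$. We write $L(S)=S\cap\mathrm{BE}$.

**Lemma 1.** *For a BE $v$ and a context $U$, the following are equivalent:*

1. *$v\in\mathrm{Cause}_T(U)$;*
2. *$v$ lies in an inclusion-minimal support $S$ with $L(S)\subseteq U$;*
3. *$v$ is part of a cause under* **AC-m**.

**Example 1.** In the polder FT, $\{\mathsf{flood},\mathsf{idle},\mathsf{diesel},\mathsf{off},\mathsf{power}\}$ is a minimal support. Once the extra edge is drawn, it contains the smaller support $\{\mathsf{flood},\mathsf{power}\}$.

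The BEs of a support form a cut set, so every MCS equals $L(S)$ for some minimal support $S$. This recovers the inclusion $\mathrm{mcs}(U)\subseteq\mathrm{Cause}_T(U)$ of [1].

**Definition 4.** $T$ is *exact for $v$ in $U$* if $v\in\mathrm{Cause}_T(U)$ is equivalent to $v\in\mathrm{mcs}(U)$.

## 4 Exactness in every context

Our main theorem places no restriction on the FT or on the context.

**Theorem 1 (Exactness for chosen events).** *Let $T$ be an FT of size $s$, and let $D\subseteq\mathrm{BE}$. There is an equivalent FT of size $O(2^{|D|}s^5)$ that is exact for every $v\in D$ in every context. It can be constructed in time $2^{|D|}s^{O(1)}$.*

In particular, the rewriting is polynomial for one event, and even for $O(\log s)$ events.

One might try to add a gate that tests whether $v\in\mathrm{mcs}(U)$. Unless P = NP, such a gate cannot be built in polynomial time. Indeed, take a CNF $\psi$, make each literal a BE, and let $f=(v\wedge\psi)\vee\bigvee_z(z\wedge\bar z)$. By (1), $v$ lies in an MCS iff $\psi$ is satisfiable.

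We use the minimality of supports instead, through the following component.

**Theorem 2 (Filters).** *Let $G$ be an FT with BE set $B$ and structure function $g$. In polynomial time one can construct an FT $F$ of size $O(|G|^5)$, on $B$ and one further BE $w$, such that:*

1. *the structure function of $F$ is $w\vee g$;*
2. *every support $S$ of $F$ with $g(S\cap B)=1$ contains a support without $w$.*

We call $F$ a *filter*. In causal terms, $g$ preempts $w$, although no negation is available.

The gate $\mathrm{OR}(w,G)$ is not a filter, since a support can ignore $G$. A better attempt replaces each BE $e$ of $G$ by $\mathrm{OR}(e,w)$. A support can then still follow a false input of an OR-gate down to $w$. To make that detour redundant, we must force the true input into the support.

We do so with a second circuit, which computes the negation of that input and has an escape node of its own. When the negation is false, every support must use the escape, and the escape contains the node we want. The second circuit needs the same treatment, but only for earlier gates. All circuits can share their escapes, which keeps the size polynomial. Finally, Berkowitz's method [7] computes the negations monotonically, separately for each number of failed BEs.

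**Remark 1.** For a single event $v$, all gates of $T$ can be kept. Let $g$ be $f$ with $v$ fixed to $0$. If $g\equiv0$, then $T$ is already exact for $v$. Otherwise, insert a filter for $g$, with $w=v$, between $v$ and its successors. This preserves $f$. By Theorem 2, a minimal support $S$ containing $v$ has $f(L(S)\setminus\{v\})=0$, so (1) gives exactness.

## 5 Classification for one event

The *cause function* of $v$ in $T$ maps $U$ to $1$ iff $v\in\mathrm{Cause}_T(U)$. We now determine which cause functions occur among equivalent FTs, and at what size.

A *description* of a family $\mathcal Y$ of contexts is a CNF with a variable $y_e$ for each BE $e$, and possibly auxiliary variables. We require that $Y\in\mathcal Y$ iff the indicator vector of $Y$ extends to a satisfying assignment. Its *length* counts variables and literal occurrences. Descriptions of polynomial length capture nonuniform NP.

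**Theorem 3 (Classification).** *Let $T$ be an FT with structure function $f$, let $v$ be a BE, and let $c$ be a Boolean function on contexts. Then $c$ is the cause function of $v$ in some FT equivalent to $T$ iff:*

1. *$c$ is monotone;*
2. *$v\in\mathrm{mcs}(U)$ implies $c(U)=1$;*
3. *$c(U)=1$ implies $v\in U$ and $f(U)=1$.*

*In that case, let $N$ be the least size of such an FT. Let $s$ be the least size of any FT equivalent to $T$, and $\ell$ the least length of a description of $c^{-1}(1)$. Then $N=O(s^5+n\ell)$, and $s+\ell$ is bounded by a fixed polynomial in $N$.*

So the structure function fixes a lower and an upper bound on when $v$ is blamed. Every monotone NP rule between these bounds is realized by a model of polynomial size.

**Example 2.** In the polder, the lower bound blames the diesel pump only when the motor has failed as well. The upper bound blames it in every flood in which it is broken, including one due to a jammed sluice.

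Theorem 3 combines Theorem 1, which removes causes, with the following result, which adds them.

**Theorem 4 (Adding causes).** *Let $\mathcal Y$ be a family of cut sets of $T$, given by a description of length $\ell$. In polynomial time one can construct an equivalent FT $T'$ of size $O(|T|+n\ell)$ such that, for all $U$,*

$$\mathrm{Cause}_{T'}(U)=\mathrm{Cause}_T(U)\cup\bigcup\{Y\in\mathcal Y: Y\subseteq U\}.$$

## 6 Exactness for all events

A filter reads the other BEs, and may turn them into causes. So Theorem 1 cannot simply be applied to one event after another. A different construction handles all events together, in three settings.

**Theorem 5 (Exactness for all events).** *Let $T$ be an FT of size $s$. In each of the following cases there is an equivalent FT of the stated size that is exact for all BEs in the stated contexts. It can be constructed in time polynomial in $s$ and the size bound.*

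1. *Contexts containing at most $t$ MCSs, where $t\ge1$: size $O(n^{t+1}s)$.*
2. *Contexts with at most $k$ failed BEs: size $2^{O(k)}s^{O(1)}$.*
3. *All contexts, given an ordered binary decision diagram (OBDD) for $f$ with $\beta$ nodes: size $O(n^2\beta^2)$.*

In part 1, $t$ counts only the MCSs that have failed. The system may have exponentially many MCSs, of any size. Part 3 covers the systems to which the standard BDD-based analysis [11] can be applied efficiently.

All three parts use one tool. A *guard* for a BE $e$ is a monotone function $p_e$ such that $p_e(M)=1$ for every MCS $M$ containing $e$.

**Theorem 6 (Enforcing guards).** *Suppose a monotone circuit of size $h\ge n$ computes the structure function of $T$ and a guard $p_e$ for every BE $e$. From it one can construct, in polynomial time, an equivalent FT $T'$ of size $O(nh)$ in which $e\in\mathrm{Cause}_{T'}(U)$ implies $p_e(U)=1$.*

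Replacing $e$ by $e\wedge p_e$ is not enough, because the guards themselves use unguarded BEs. We repeat the replacement over $n$ levels and tie every gate to its copy one level down. In any support, two consecutive levels then use the same BEs. Minimality prevents the lower levels from adding others.

## 7 Related Work

The closest work is [1], which supplies the causal model and the two classes of exact FTs mentioned above. The conflict chains in our proof of Theorem 4 adapt the idea of its NP-hardness reduction. The contrast between cut sets and actual causes is also discussed in [6]. When only the inputs of a monotone function can be changed, the causes are the members of its satisfied minimal terms; see Meliou et al. [5, Thm. 3.2] for the database setting. The difficulty in our setting comes from interventions on gates.

Halpern [4] shows that adding variables to a model can reverse causal verdicts. He also shows that extra variables let the original definition replace the updated one. His extensions are not confined to AND- and OR-gates. We keep the model coherent and bound its size, but require only that the structure function be preserved.

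Several ingredients come from circuit complexity. Supports are relatives of parse subcircuits, whose monomials are compared with prime implicants in [12], and of the stabilizing systems of delay testing [13]. Simulating negation on inputs of fixed weight is due to Berkowitz [7]. The use of $f(U\setminus\{j\})$ in place of the negation of $j$ goes back to Dunne's pseudo-complements [8]. Unrolling a fixed point into layers is standard; see e.g. [14]. Theorem 5.2 uses colour coding [15, 9]. To our knowledge, the filter and the use of minimality in Theorem 6 are new.

## 8 Conclusions

Under **AC-u**, the causal status of any one BE can be aligned with the MCSs in polynomial time. It can also be moved, at polynomial size, to any monotone NP rule between the two bounds of Theorem 3. Requiring a model to be compact therefore says little about whether a given component outside the failed MCSs is to blame. Such a verdict has to rest on the physical meaning of the intermediate events. The gates added by our constructions are bookkeeping devices and carry no such meaning.

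We have not settled whether every FT has a polynomial-size equivalent that is exact for all BEs in all contexts. Equivalently, we do not know whether the factor $2^{|D|}$ in Theorem 1 can be replaced by a polynomial in $s$.

## A Proofs

### A.1 Closed sets and conventions

Two facts follow directly from the definitions, the first by induction along the graph.

- **(S1)** Let $S$ be closed with $L(S)\subseteq U$. In context $U$, under any intervention that sets no node of $S$ to $0$, all nodes of $S$ have value $1$.
- **(S2)** In context $U$, under an intervention that only sets nodes to $0$, the nodes with value $1$ form a closed set whose BEs lie in $U$.

In constructions we allow OR-gates without inputs, which are constantly $0$. We also allow nodes with no path to the top event $r$. Both can be removed afterwards.

First delete all gates that are constantly $0$. By (S1), they lie in no closed set. If sinks $a_1,\dots,a_m$ other than $r$ remain, add a new top event $\mathrm{OR}(r,\mathrm{AND}(r,a_1,\dots,a_m))$. Every support still contains $r$, so the minimal supports just gain the new top event. Neither step affects any property claimed below.

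### A.2 Proof of Lemma 1

If $f(U)=0$, all three statements fail, so assume $f(U)=1$. Call a support $S$ with $L(S)\subseteq U$ a *$U$-support*.

$1\Rightarrow2$. Let $K\subseteq W$ be the set of nodes that $\vec w$ sets to $0$. Apply (b) with $W'=K$ and $Z'=\varnothing$. The intervention $v\leftarrow1$ has no effect, since $v\in U$. By (S2), some $U$-support avoids $K$. Let $S$ be a minimal support inside it. If $v\notin S$, then (S1) contradicts (a).

$2\Rightarrow1$. Take $W=V\setminus S$ and $\vec w=\vec0$. No support lies in $S\setminus\{v\}$, so (S2) gives (a). All nodes of $S$ have actual value $1$, so (S1) gives (b).

$2\Leftrightarrow3$. If a set $K$ meets every $U$-support, then $K\leftarrow\vec0$ makes the top event $0$, by (S2). If $K$ misses a $U$-support, then (S1) shows that no setting of $K$ does so, even with other nodes held at their actual values. Hence the **AC-m** causes are the minimal sets meeting all $U$-supports.

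Suppose $v$ lies in a minimal $U$-support $S$. Then $(V\setminus S)\cup\{v\}$ meets all $U$-supports. Any minimal subset that still does so must meet $S$, and so contains $v$.

Conversely, suppose $v$ lies in a minimal such set $K$. Then some $U$-support meets $K$ only in $v$. A minimal support inside it also meets $K$, and so contains $v$. ∎

### A.3 Proof of Theorem 2

In this proof $n=|B|$, $s=|G|$, and $r$ is the top event of $G$. For each $k\in\{1,\dots,n\}$ we build a *layer*, which handles the supports containing exactly $k$ elements of $B$. Fix $k$.

**Items.** Give each node $a$ of $G$ a formal twin $\bar a$, and put $\bar{\bar a}=a$. The nodes and their twins are the *items*. Number the nodes of $G$ in topological order, inputs first. The number of $a$ is the *rank* of both $a$ and $\bar a$. If $a$ is a gate of $G$, then $\bar a$ is a gate of the opposite type, whose inputs are the twins of the inputs of $a$.

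For $L\subseteq B$, define the value $[a]_L$ of an item as follows. For $e\in B$, let $[e]_L=1$ iff $e\in L$, and let $[\bar e]_L=1$ iff $|L\setminus\{e\}|\ge k$. Gates are evaluated according to their type. De Morgan's laws give

$$[\bar a]_L=1-[a]_L\quad\text{for all items }a,\text{ whenever }|L|=k. \tag{2}$$

**Copies.** Let $A$ be a set of items that contains the inputs of its gates, and let $b$ be a node. A *copy of $A$ with escape $b$* has a new gate $a'$ for each $a\in A$:

- If $a$ is a gate, then $a'$ has the same type, and its inputs are the copies of the inputs of $a$.
- If $a=e\in B$, then $e'=\mathrm{OR}(e,b)$.
- If $a=\bar e$ with $e\in B$, list $B\setminus\{e\}$ as $e_1,\dots,e_{n-1}$. For $1\le i<n$ and $1\le j\le k$, add to the copy new gates
$$q_{0,j}=\mathrm{OR}(b),\qquad d_{i,j}=\mathrm{OR}(q_{i-1,j},e_i),\qquad q_{i,j}=\mathrm{AND}(d_{i,j},q_{i-1,j-1}),$$
omitting the last input when $j=1$. Put $\bar e'=q_{n-1,k}$.

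Call a gate of a copy *true at $L$* if it has value $1$ in context $L$ when $b$ is set to $0$. By induction, $q_{i,j}$ is true at $L$ iff $L$ contains at least $j$ of $e_1,\dots,e_i$. We obtain:

- **(C1)** The gate $a'$ is true at $L$ iff $[a]_L=1$. A gate that is true at $L$ has value $1$ in context $L$ for either value of $b$.
- **(C2)** If $b$ has value $1$, so do all gates of the copy.

**The layer.** Start with a copy $K_*$ of all items, with escape $w$, and write $a^*$ for its copy of $a$. Then process the items $a$ in order of decreasing rank. For each $a$, add:

- an AND-gate $\sigma_a$, whose inputs are $a^*$ and the gates $a^t$ for all items $t$ of higher rank than $a$;
- a copy $K_a$, with escape $\sigma_a$, of the set consisting of $\bar a$ and all items of lower rank than $a$.

Here $c^t$ denotes the copy of item $c$ in $K_t$. The inputs of $\sigma_a$ lie in copies built earlier, so the graph is acyclic. The output $o$ of the layer is the AND of $r^*$ and all the gates $\bar a^{\,a}$.

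We claim three properties.

- **(L1)** If $w=1$, then $o=1$.
- **(L2)** If $w=0$ and the context on $B$ is $L$, then $o\le g(L)$, with equality when $|L|=k$.
- **(L3)** Let $S$ be a closed set containing $o$, and let $L=S\cap B$. If $|L|=k$ and $g(L)=1$, then $S$ has a closed subset $S'$ that contains $o$ and consists of $L$ and gates of the layer.

For (L1), apply (C2) to the copies in the order of their construction.

For (L2), we have $o\le r^*=g(L)$. Let $|L|=k$, and consider an item $a$. If $[\bar a]_L=1$, then $\bar a^{\,a}=1$ by (C1). Otherwise $[a]_L=1$ by (2). Then $\sigma_a=1$ by (C1), and $\bar a^{\,a}=1$ by (C2). Hence $o=r^*$.

For (L3), call an item $a$ *active* if $[a]_L=1$. We first show:

$$\text{if }a\text{ is active, then }\sigma_a\text{ and all its inputs lie in }S. \tag{3}$$

Suppose $\sigma_a\notin S$. Then $(S\cap K_a)\cup L$ is closed and avoids the escape. By (S1), all its gates are true at $L$. One of them is $\bar a^{\,a}$, an input of $o$. So $[\bar a]_L=1$, contradicting (2). Thus $\sigma_a\in S$, and (3) follows because $\sigma_a$ is an AND-gate.

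Let $S'$ consist of:

- $o$ and $L$;
- $\sigma_a$ and $S\cap K_a$, for every active $a$;
- in all other copies, including $K_*$, the gates of $S$ that are true at $L$.

By (3), $S'\subseteq S$. Note that $S'$ contains every gate of any copy that is both in $S$ and true at $L$. We check that $S'$ is closed.

*The output.* All inputs of $o$ lie in $S$. The input $r^*$ is true at $L$. An input $\bar a^{\,a}$ either has $a$ active, or is true at $L$ by (2). So all inputs lie in $S'$.

*The escapes.* For active $a$, the inputs of $\sigma_a$ lie in $S$ by (3) and are true at $L$ by (C1).

*The copies $K_a$ with $a$ active.* Any input in $S$ of a gate of $K_a$ lies in $(S\cap K_a)\cup L\cup\{\sigma_a\}$, which is contained in $S'$.

*The other copies.* Let $x\in S$ be a gate of such a copy that is true at $L$.

- If $x$ is an AND-gate, its inputs are gates of the same copy. They lie in $S$ and are true at $L$.
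- If $x=\mathrm{OR}(e,b)$, then $e\in L$.
- The case $x=q_{0,j}$ does not occur, since this gate is never true at $L$.
- If $x=d_{i,j}$, then either $e_i\in L$, or the only other input $q_{i-1,j}$ is both in $S$ and true at $L$.
- Otherwise $x$ copies an item that is an OR-gate. That item has an active input $c$, of strictly lower rank. The gate for $c$ in the same copy is therefore an input of $\sigma_c$. It lies in $S$ by (3) and is true at $L$ by (C1).

This proves (L3).

**The filter.** Connect the layers in series. Put $w_{n+1}=w$, and let $w_k$ be the output of layer $k$, built with $w_{k+1}$ in the role of $w$. The top event of $F$ is $w_1$.

If $w=1$, then $w_1=1$ by (L1). If $w=0$ and $g(L)=0$, all $w_k$ are $0$ by (L2). If $g(L)=1$, then $k=|L|\ge1$. In that case $w_k=1$ by (L1) or (L2), and so $w_1=1$ by (L1). This proves part 1.

For part 2, let $L=S\cap B$ and $k=|L|\ge1$. Keep $L$ and the gates of $S$ in layers $1,\dots,k-1$. The only input of these layers from elsewhere, apart from $B$, is $w_k$. If $w_k\in S$, add the set $S'$ given by (L3) for layer $k$. The result is a support inside $S$ that avoids $w$.

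A layer has $O(s)$ copies of size $O(s+n^3)$, and $O(s^2)$ further edges. There are $n\le s$ layers, so $|F|=O(s^5)$. ∎

### A.4 Proof of Theorem 1

Put $B=\mathrm{BE}\setminus D$. For $C\subseteq D$ and $L\subseteq B$, let $g_C(L)=f(L\cup(D\setminus C))$. Then

$$f(U)=1\iff\text{for all }C\subseteq D:\quad U\cap C\ne\varnothing\ \text{ or }\ g_C(U\cap B)=1. \tag{4}$$

Indeed, if $U\cap C=\varnothing$, then $g_C(U\cap B)\ge f(U)$, with equality for $C=D\setminus U$.

Propagating constants in $T$ shows that $g_C$ is either constant or computed by an FT $G_C$ of size at most $s$, with BEs in $B$. Represent the clause for $C$ in (4) as follows.

- If $g_C\equiv1$, omit it.
- If $g_C\equiv0$, use a new OR-gate $w_C$ with input set $C$. Here $C\ne\varnothing$, since $g_\varnothing(B)=1$.
- If $g_C$ is not constant and $C=\varnothing$, use $G_C$.
- Otherwise use a filter for $G_C$, with a new OR-gate $w_C$ over $C$ in the role of $w$.

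Different clauses share only BEs. At least one clause remains, since $f(\varnothing)=0$. Let the top event be the AND of the clauses. By (4) and Theorem 2, this FT is equivalent to $T$ and meets the size and time bounds.

Let $S$ be a minimal support, let $L=L(S)$, and let $v\in L\cap D$. The set $S\setminus\{v\}$ is not closed, and $v$ feeds only gates $w_C$. Hence there is a $C$ with $w_C\in S$ and $L\cap C=\{v\}$.

Suppose $g_C(L\cap B)=1$. Then the clause for $C$ is a filter, and $S$ restricts to a support of that filter. By Theorem 2, we can shrink this part of $S$ so that it no longer needs $w_C$. As $w_C$ feeds nothing else, we can delete it and obtain a smaller support. This is a contradiction.

So $g_C(L\cap B)=0$. Since $L\setminus\{v\}\subseteq(L\cap B)\cup(D\setminus C)$, we get $f(L\setminus\{v\})=0$, while $f(L)=1$. By (1), $v\in\mathrm{mcs}(U)$ for every $U\supseteq L$. Exactness follows from Lemma 1. ∎

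### A.5 Proofs of Theorems 4 and 3

**Theorem 4.** Let $\psi$ be the description, with variables $z_1,\dots,z_m$, including the $y_e$. Add the clauses $z_i\vee\neg z_i$. Extend $T$, whose top event is $r$, by the following gates:

- a gate $\tau_0=\mathrm{OR}(r)$, and a *token* $\tau_\lambda=\mathrm{OR}(r)$ for each literal $\lambda$;
- for each clause, the OR of the tokens of its literals;
- for each BE $e$, a *chain* that starts at $c_{e,0}=e$ and whose $i$-th link, for $1\le i\le m$, consists of the three gates in
$$c_{e,i}=\mathrm{AND}\big(\mathrm{OR}(c_{e,i-1},\tau_{z_i}),\ \mathrm{OR}(c_{e,i-1},\tau_{\neg z_i})\big);$$
- for each BE $e$, a gate $d_e=\mathrm{OR}(\tau_{\neg y_e},c_{e,m})$;
- the AND $\rho$ of all clause gates and all $d_e$.

The top event of $T'$ is $r'=\mathrm{OR}(\tau_0,\rho)$. Since $\rho\le r$, the FT $T'$ is equivalent to $T$. Its size is $O(|T|+n\ell)$.

We use one observation twice. Suppose a closed set contains $\rho$, misses $\tau_{\neg y_e}$, and contains at most one token of each variable. Then it contains $c_{e,m},c_{e,m-1},\dots,c_{e,0}=e$.

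*The inclusion $\supseteq$.* Adding $\tau_0$ and $r'$ to a minimal support of $T$ gives a minimal support of $T'$.

Next let $Y\in\mathcal Y$, and fix a satisfying assignment extending $Y$. In context $Y$, set $\tau_0$ and the tokens of the false literals to $0$. Since $Y$ is a cut set, the other tokens have value $1$. Hence so do the clause gates, all $d_e$, and $r'$. By (S2), some minimal support $S$ with $L(S)\subseteq Y$ avoids the nodes set to $0$. It contains $\rho$, so the observation gives $L(S)=Y$.

*The inclusion $\subseteq$.* Let $S$ be a minimal support of $T'$ with $L(S)\subseteq U$. It contains $r$, and hence a minimal support $S_T$ of $T$. If $\tau_0\in S$, minimality gives $L(S)=L(S_T)$. Otherwise $\rho\in S$, and there are two cases.

Suppose $S$ contains both tokens of some $z_i$. Delete from $S$ the links $1,\dots,i-1$ of every chain, and all nodes of $T$ outside $S_T$. What remains is a support, so again $L(S)=L(S_T)$.

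Otherwise the tokens in $S$ form a satisfying assignment, which defines some $Y\in\mathcal Y$. By the observation, $Y\subseteq L(S)\subseteq U$. Delete the links of all chains with $e\notin Y$, and all nodes of $T$ outside $S_T\cup Y$. What remains is a support, so $L(S)=L(S_T)\cup Y$.

In each case Lemma 1 gives the inclusion. ∎

**Theorem 3.** Conditions 1–3 are necessary by Lemma 1 and the inclusion $\mathrm{mcs}(U)\subseteq\mathrm{Cause}_T(U)$.

Conversely, suppose they hold. Apply Theorem 1 with $D=\{v\}$ to an equivalent FT of size $s$. Then apply Theorem 4 with $\mathcal Y=c^{-1}(1)$. By condition 3, this family consists of cut sets containing $v$. In the resulting FT, $v$ is a cause in $U$ iff $v\in\mathrm{mcs}(U)$ or $c(Y)=1$ for some $Y\subseteq U$. By conditions 1 and 2, this is equivalent to $c(U)=1$. Thus $N=O(s^5+n\ell)$.

Clearly $s\le N$. By Lemma 1, $c(U)=1$ is witnessed by a minimal support $S$ in an FT of size $N$. Minimality can be checked in polynomial time: for each $a\in S$, evaluate the FT with all nodes outside $S\setminus\{a\}$ set to $0$. The Cook–Levin encoding of this verification is a description of $c^{-1}(1)$ of length polynomial in $N$. ∎

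### A.6 Proof of Theorem 6

Replace each $p_e$ by $e\wedge p_e$, which is still a guard. All outputs now vanish on the empty context, so propagating constants removes the constant $1$. Call the resulting circuit $H$. We write $r$ and $p_e$ for its output nodes.

Build levels $0,\dots,n$. Level $0$ is $H$ itself, with $a^0=a$. For $t\ge1$, put

$$e^t=\mathrm{AND}(e^{t-1},p_e^{t-1})\ \text{ for a BE }e,\qquad a^t=\mathrm{AND}(a^{t-1},\hat a^t)\ \text{ for a gate }a.$$

Here $\hat a^t$ has the type of $a$, and its inputs are the nodes $c^t$ for the inputs $c$ of $a$. The top event of $T'$ is $r^n$, and the size is $O(nh)$.

We have $r^n\le r^0=f$. If the context is an MCS, induction and the guard property show that every $a^t$ has the same value as $a$. By monotonicity, $T'$ is equivalent to $T$.

Let $S$ be a minimal support of $T'$, and put $S_t=\{a: a^t\in S\}$. Then

$$S_0\supseteq S_1\supseteq\dots\supseteq S_n\ni r,$$

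and each $S_t$ is closed in $H$. The $n+1$ sets $L(S_t)$ are nested and nonempty, so $L(S_t)=L(S_{t+1})$ for some $t<n$. For each $e$ in this set we have $e^{t+1}\in S$. Hence

$$p_e\in S_t\quad\text{for all }e\in L(S_t). \tag{5}$$

Delete from $S$ all nodes $a^j$ and $\hat a^j$ with $j<t$ and $a\notin S_t$. The result is still a support. To see this, note that only nodes $a^j$ and $\hat a^j$ with $j\le t$ and $a\in S_t$ can have lost an input. Every $c^i$ with $i\le t$ and $c\in S_t$ remains, and so does $\hat c^i$ where it is defined. These nodes supply all required inputs, because $S_t$ is closed and satisfies (5).

By minimality nothing was deleted, so $S_0=S_t$. Now let $L(S)\subseteq U$ and $e\in L(S)$. By (5) and (S1), $p_e(U)=1$. Lemma 1 completes the proof. ∎

### A.7 Proof of Theorem 5

By Theorem 6, it suffices to find small guards such that, in the stated contexts, $p_e(U)=1$ implies $e\in\mathrm{mcs}(U)$.

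**Part 1.** For $J\subseteq\mathrm{BE}$ with $|J|=t$, put $p_{e,J}(U)=f(U\setminus J)$. For $|J|<t$, put

$$p_{e,J}(U)=f(U\setminus J)\wedge f^*(P),\qquad P=\{e\}\cup J\cup\{j\notin J: p_{e,J\cup\{j\}}(U)=1\}.$$

Let $p_e=p_{e,\varnothing}$. Together these functions need $O(n^t)$ copies of the circuits for $f$ and $f^*$. So they have a monotone circuit of size $h=O(n^ts)$.

Let $M$ be an MCS containing $e$. We show by downward induction on $|J|$ that $p_{e,J}(M)=1$ whenever $J\cap M=\varnothing$. Clearly $f(M\setminus J)=1$. If $|J|<t$, then by induction $P$ contains $e$ and all of $\mathrm{BE}\setminus M$. Its complement lies in $M\setminus\{e\}$, so $f^*(P)=1$. Hence $p_e$ is a guard.

Now let $e\notin\mathrm{mcs}(U)$. We show by downward induction that $p_{e,J}(U)=0$ whenever $U\setminus J$ contains at most $t-|J|$ MCSs. If it contains none, then $f(U\setminus J)=0$. Otherwise $|J|<t$, and we pick an MCS $M\subseteq U\setminus J$. Removing any $j\in M$ lowers the number of MCSs, so $p_{e,J\cup\{j\}}(U)=0$. The set $M$ also avoids $e$ and $J$. Thus $P$ misses $M$, and $f^*(P)=0$. Taking $J=\varnothing$ proves the claim.

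**Part 2.** We may assume $1\le k\le n$. By [9], one can construct in time $2^{O(k)}n^{O(1)}$ a family $\mathcal H$ of maps $\mathrm{BE}\to\{1,\dots,k\}$ with the following property: every set of at most $k$ BEs is mapped injectively by some member.

For $\chi\in\mathcal H$ and $C\subseteq\{1,\dots,k\}$, let $P_{\chi,C}(U)$ consist of those $j\in\mathrm{BE}$ for which $\chi(j)\notin C$, or $\chi(j)=\chi(j')$ for some $j'\in U\setminus\{j\}$. Put

$$p_e(U)=\bigwedge_{\chi\in\mathcal H}\ \bigvee_{C}\Big(f\big(U\cap\chi^{-1}(C)\big)\wedge f^*\big(\{e\}\cup P_{\chi,C}(U)\big)\Big).$$

These functions have a monotone circuit of size $2^{O(k)}s^{O(1)}$.

For an MCS $M$ containing $e$ and any $\chi$, take $C=\chi(M)$. Then $P_{\chi,C}(M)\supseteq\mathrm{BE}\setminus M$, and both factors equal $1$. So $p_e$ is a guard.

Suppose $|U|\le k$ and $p_e(U)=1$. Take $\chi$ injective on $U$, and a set $C$ for which both factors equal $1$. Then $L=U\cap\chi^{-1}(C)$ is disjoint from $P_{\chi,C}(U)$. The two factors give $f(L)=1$ and $f(L\setminus\{e\})=0$. So $e\in\mathrm{mcs}(U)$ by (1).

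**Part 3.** Restriction and negation do not enlarge an OBDD. The conjunction of two OBDDs with the same variable order has size at most the product of their sizes. All three operations take polynomial time [10]. Hence $f(L)\wedge\neg f(L\setminus\{e\})$ has an OBDD with $O(\beta^2)$ nodes.

Replace each decision node, with variable $j$ and successors $\mathit{low}$ and $\mathit{high}$, by $\mathit{low}\vee(j\wedge\mathit{high})$. Neither successor depends on $j$. By induction, the resulting monotone circuit accepts $U$ iff the OBDD accepts some $L\subseteq U$. By (1), this means $e\in\mathrm{mcs}(U)$.

These circuits are therefore guards of the required kind in every context, and their disjunction is $f$. Theorem 6 applies with $h=O(n\beta^2)$. ∎
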